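# Polygons in a Toy Model of Superposition: A Proof by Hand

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lau, Mendel, Wei and Murfet (2023) found that regular $k$-gons are critical points of the Toy Model of Superposition with two hidden dimensions, and determined the local learning coefficients of several of them. Their argument uses a chamber decomposition of parameter space and computer calculations. We give a short proof that needs neither. Near a $k$-gon with $5\le k\le 8$, the loss is a sum of copies of one function of three variables. A single Taylor expansion then proves criticality and non-degeneracy for all four polygons. We also correct the statement about exotic $4$-gons: those with a positive bias are critical exactly when their columns sum to zero.

## 1 Introduction

When the Toy Model of Superposition (TMS) of Elhage et al. (2022) has to store several sparse features in a plane, it tends to place them at the vertices of a regular polygon. Chen et al. (2023) built an account of phase transitions on this observation. Its mathematical basis is their theorem that the polygons are critical points of the population loss, and that for $5\le k\le 8$ the $k$-gon has local learning coefficient $(3k-1)/2$. This paper reproves that theorem.

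Near such a polygon, each output neuron responds only to its own feature and the two adjacent ones. The adjacent features contribute separate terms to its error. That error is therefore the mean of two values of a function $h(a,u,z)$, where $a$ is the squared length of a column, $u$ is a firing threshold and $z$ is a squared overlap with a neighbour. This function has positive definite Hessian at the relevant point and increases with $z$. What remains is the convexity of $\cos^2\theta$ on $[\pi/4,\pi/2]$, an interval containing all four angles $2\pi/k$.

Section 3 states the results. Our **first contribution** is the reduction to $h$ (Appendix A). Our **second contribution** is a uniform analysis of $h$, which gives existence, uniqueness and non-degeneracy together (Appendix B). Our **third contribution** is a short treatment of positive biases and $4$-gons (Appendices C and D). It proves the result for the $5^+$-gon by completing a square, and identifies a condition missing from the original statement about $4$-gons.

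## 2 Related work

The only earlier proof we know is in Chen et al. (2023, Appendices G–J). It describes chambers by tables of "wedges", differentiates in polar coordinates and applies Lagrange multipliers. The resulting polynomial systems are solved in Mathematica, one $k$ at a time. The Hessians of the four polygons and of the $5^+$-gon are treated by computations whose outcomes are reported. We keep the definitions of that paper. We also keep two of its ideas, which we reprove: an unused feature with negative bias decouples from the polygon, and the gradient due to a positive bias cancels around a regular polygon.

Arjevani and Field (2020) reduce Hessians of ReLU losses using representation theory, which we will not need. Cowsik, Dolev and Infanger (2024) describe a related autoencoder by a few scalar parameters in a high-dimensional limit, whereas our reduction is an exact local identity. Recent rigorous work on superposition concerns loss bounds for power activations (Basu Roy Chowdhury and Weiner, 2026) and support recovery (Ivanitskiy et al., 2026).

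Our tools are classical. Summing tangent expansions over angles with a fixed total is the usual Jensen argument for extremal polygons. Trela (2026) gives a recent example of controlling a polygon's Hessian by local blocks. Our test for positive definiteness is weighted diagonal dominance.

## 3 Toy Model of Superposition

### 3.1 The TMS potential

A parameter $w=(W,b)$ consists of columns $W_1,\dots,W_c\in\mathbb R^2$ and biases $b_1,\dots,b_c\in\mathbb R$. The network computes $f(x,w)=\operatorname{ReLU}(W^TWx+b)$. Its input is $x=te_j$, where $j\in\{1,\dots,c\}$ and $t\in[0,1]$ are independent and uniform. The population loss is $L(w)=\mathbb E\|x-f(x,w)\|^2$.

Write $y_+=\max(y,0)$. The **TMS potential** $H=3cL$ is a sum over output neurons:
$$
H=\sum_{i=1}^cH_i,\qquad H_i=3\sum_{j=1}^c\int_0^1\big(\delta_{ij}t-(t\,W_i\cdot W_j+b_i)_+\big)^2dt. \tag{1}
$$
We write $H^{(c)}$ when the number of columns matters. The potential is invariant under $O(2)$ and under permutations of the features.

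**Lemma 3.1.** *Let $\psi(g,\beta)=\big((g+\beta)_+^3-\beta_+^3\big)/g$, with $\psi(0,\beta)=3\beta_+^2$. Then*
$$
H_i=1-\partial_g\psi(|W_i|^2,b_i)+\sum_{j=1}^c\psi(W_i\cdot W_j,b_i).
$$

*Proof.* We have $\psi(g,\beta)=3\int_0^1(gt+\beta)_+^2dt$, so $\partial_g\psi(g,\beta)=6\int_0^1t(gt+\beta)_+dt$. Expand the square in (1). ∎

### 3.2 $k$-gon critical points

Identify $\mathbb R^2$ with $\mathbb C$, keeping the dot for the real inner product. Put $\alpha=2\pi/k$ and $\omega=e^{\mathrm i\alpha}$. The **regular parameter** with length $l>0$ and bias $\beta$ has $k$ columns $W_j=l\omega^{j-1}$, with every $b_j=\beta$.

A **$\sigma$-extension** of a parameter with $k$ columns appends $c-k\ge0$ zero columns. Of these, $\sigma$ receive the bias $1/(2c)$ and the others receive arbitrary negative biases. Up to the symmetries of $H$, the polygons are as follows.

- For $5\le k\le8$, a **$k^{\sigma+}$-gon** is a $\sigma$-extension of the regular parameter in part (a) below. It is called a **standard $k$-gon** if $\sigma=0$, and a $k^+$-gon if $\sigma=1$.
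- For $k=4$, take $W_j=l_j\omega^{j-1}$ with $l_j>0$. Require $l_j^2<-b_j$ for $\phi$ of the four indices, and $(l_j,b_j)=(1,0)$ for the others. A **$4^{\sigma+,\phi-}$-gon** is a $\sigma$-extension of such a parameter. It is called exotic if $\phi>0$.

We call $w^*$ a **minimum of rank $d$** if $H=H(w^*)+y_1^2+\dots+y_d^2$ in some smooth coordinates $y_1,\dots,y_{3c}$ centred at $w^*$. In the terminology of Chen et al., such a point is *non-degenerate* modulo rotation when $d=3c-1$, and *minimally singular* when $d$ is smaller.

**Theorem 3.1** (Chen et al., 2023, §§3.2–3.3, with (d) corrected). *In (a)–(c), let $k\in\{5,6,7,8\}$.*

*(a) Exactly one regular parameter with $-l^2\cos\alpha\le\beta\le0$ is a critical point of $H^{(k)}$. It is a minimum of rank $3k-1$.*

*(b) For every $c>k$, each standard $k$-gon is a minimum of rank $3k-1$.*

*(c) For every $c\ge k$ and $0\le\sigma\le c-k$, each $k^{\sigma+}$-gon is critical. For $c=6$, the $5^+$-gon is a minimum of rank $17$.*

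*(d) For every $c\ge4$, the potential is differentiable at each $4^{\sigma+,\phi-}$-gon. That point is critical if and only if $\sigma=0$ or $\sum_jW_j=0$.*

*Proof.* Parts (a) and (b) are proved in Appendix B, part (c) in Appendix C and part (d) in Appendix D. ∎

Chen et al. state (d) without the condition on $\sum_jW_j$. Remark D.1 gives a counterexample to that version. The condition is automatic when $\phi=0$, and every type $(\sigma,\phi)$ has members satisfying it, so their list of types is unaffected.

### 3.3 Local learning coefficients

Near a local minimum $w^*$ of an analytic loss, the set $\{L<L(w^*)+\varepsilon\}$ has volume of order $\varepsilon^\lambda|\log\varepsilon|^{m-1}$ as $\varepsilon\to0$. The exponent $\lambda$ is the local learning coefficient (Lau et al., 2023). At a minimum of rank $d$ this volume has order $\varepsilon^{d/2}$, so the theorem gives the following values.

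| Critical point | Columns | $\lambda$ |
|---|---|---|
| Standard $k$-gon, $k=5,6,7,8$ | any $c\ge k$ | $7,\ 8.5,\ 10,\ 11.5$ |
| $5^+$-gon | $c=6$ | $8.5$ |

## 4 Conclusion

The local geometry of the $k$-gons for $5\le k\le8$ is controlled by one function of three variables and the convexity of $\cos^2$. Beyond elementary calculus, the proof uses only the Morse lemma. We have not addressed the conjectures of Chen et al. for $k>8$, or their chamber-by-chamber exponents at the $4$-gons, where the potential is not analytic.

## A The potential near a polygon

For $z=\gamma^2$ with $\gamma>0$, define
$$
h(a,u,z)=1-a(1-u)^2(2+u)+a^2\Big[(1-u)^3+\frac{2(\gamma-u)^3}{\gamma}\Big].
$$
For a parameter with $c=k\ge5$ nonzero columns, indexed modulo $k$, put
$$
a_j=|W_j|^2,\qquad u_j=-\frac{b_j}{a_j},\qquad \gamma_j^\pm=\frac{W_j\cdot W_{j\pm1}}{a_j},\qquad z_j^\pm=(\gamma_j^\pm)^2.
$$

**Lemma A.1.** *Suppose that for every $j$ we have $0<\gamma_j^\pm<1$ and $0\le u_j\le\gamma_j^\pm$, and that $W_j\cdot W_m+b_j\le0$ whenever $m\notin\{j-1,j,j+1\}$. Then*
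$$
H=\frac12\sum_{j=1}^k\sum_\pm h(a_j,u_j,z_j^\pm). \tag{2}
$$

*Proof.* In Lemma 3.1 the non-adjacent columns contribute zero. The other terms are evaluated by
$$
\psi(a\gamma,-au)=\frac{a^2(\gamma-u)^3}{\gamma},\qquad \partial_g\psi(a,-au)=a(1-u)^2(2+u).
$$
This gives
$$
H_j=1-a_j(1-u_j)^2(2+u_j)+a_j^2\Big[(1-u_j)^3+\sum_\pm\frac{(\gamma_j^\pm-u_j)^3}{\gamma_j^\pm}\Big],
$$
which is the mean of the two values $h(a_j,u_j,z_j^\pm)$. ∎

## B Derivation of the local minima

### B.1 $k$-gons with $k=c$

**Lemma B.1.** *Let $0<\gamma\le3/4$ and $z=\gamma^2$. The equations $h_a=h_u=0$ have exactly one solution with $a>0$ and $0\le u\le\gamma$. At this solution, $0<u<\gamma$, $h_z>0$, and the Hessian of $h$ in $(a,u,z)$ is positive definite.*

*Proof.* **Eliminating $a$.** Put
$$
s=\frac{\gamma-u}{1-u},\qquad P=\frac{2s^3}{\gamma},\qquad\text{so that}\quad 1-s=\frac{1-\gamma}{1-u}.
$$
Completing the square gives $h=E+(1-u)^3(1+P)(a-A)^2$, where
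$$
A=\frac{2+u}{2(1-u)(1+P)},\qquad E=1-\frac{(1-u)(2+u)^2}{4(1+P)}. \tag{3}
$$
Thus $h_a=0$ means $a=A$, and it suffices to prove the corresponding assertions for $E(u,z)$. Using $s_u=-(1-s)/(1-u)$ and $s_\gamma=1/(1-u)$, we find
$$
E_u=\frac{3(1-E)}{1-u}\Big[\frac{u}{2+u}-\frac{2s^2(1-s)}{\gamma(1+P)}\Big],\qquad
E_z=\Big(\frac{s}{2\gamma}\cdot\frac{2+u}{1+P}\Big)^2\Big(2+\frac u\gamma\Big). \tag{4}
$$
The derivative $E_u$ is negative at $u=0$ and positive at $u=\gamma$, so it has a zero in between. On $0<u<\gamma$ we have $E_z>0$, and $E_u$ is a smooth positive multiple of
$$
F=s\Big(1+\frac1P\Big)-(1-s)\Big(1+\frac2u\Big)=\frac{\gamma}{2s^2}+1-2(1-s)\Big(1+\frac1u\Big). \tag{5}
$$
In what follows, all expressions are evaluated at an arbitrary zero of $F$.

**Locating the zero.** Since $1+u-5u(1-u)=(1-2u)^2+u^2>0$, we have
$$
\frac{\gamma}{2s^2}+1=\frac{2(1-\gamma)(1+u)}{u(1-u)}>10(1-\gamma)\ge\frac52.
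$$
Hence $s^2<\gamma/3\le1/4$. Substituting $1<2(1-s)<2$ in (5) gives $1/u<\gamma/(2s^2)<3/u$. Therefore
$$
s<\tfrac12,\qquad 2s^2<u\gamma<6s^2. \tag{6}
$$
As $u<\gamma<1$, it follows that $2s^2<u<4s$.

**Three signs.** We differentiate along the vector field
$$
V=u\,\partial_u+(1-s)\gamma\,\partial_\gamma=u\,\partial_u+2(1-s)z\,\partial_z,
$$
which is chosen to preserve $s/\gamma$. Indeed $Vs=s(1-s)$, and so
$$
V(s/\gamma)=0,\qquad VP=2(1-s)P,\qquad V(u/\gamma)=su/\gamma>0.
$$
Differentiating, and then using $F=0$ and the bounds above, gives
$$
\begin{aligned}
\frac{VF}{1-s}&=-\frac{\gamma}{2s^2}+2s\Big(1+\frac1u\Big)+\frac2u=4s\Big(1+\frac1u\Big)-1>0,\\[4pt]
V\log\frac{2+u}{1+P}&=\frac{u}{2+u}-\frac{2(1-s)P}{1+P}=\frac{u(1-2s)}{2+u}>0,\\[4pt]
(\gamma-u)F_\gamma&=2s\Big(1+\frac1u\Big)-\frac{\gamma+u}{2s^2}<1-\frac{u}{2s^2}<0.
\end{aligned}
$$
In the last line we bounded the factor $2s$ by $2(1-s)$ before using $F=0$. By (4) and (5), the three lines show respectively that $VE_u>0$, $VE_z>0$ and $E_{uz}<0$.

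Put $v=2(1-s)z/u>0$. These signs say that
$$
E_{uu}>v|E_{uz}|,\qquad E_{zz}>|E_{uz}|/v.
$$
So the Hessian of $E$ is positive definite. In particular $E_{uu}>0$ at every zero of $E_u$ in $(0,\gamma)$, and there can be only one such zero. ∎

*Proof of Theorem 3.1(a).* Let $\gamma=\cos\alpha$, so that $0<\gamma\le1/\sqrt2<3/4$. Non-adjacent columns of a regular parameter have non-positive inner product, because $2\alpha\ge\pi/2$. On regular parameters in the stated range, Lemma A.1 therefore gives $H=k\,h(l^2,-\beta/l^2,\gamma^2)$.

At a critical point we must have $h_a=h_u=0$, using one-sided derivatives at the ends of the range. The only candidate is thus $l=\sqrt a$, $\beta=-au$, where $p=(a,u,\gamma^2)$ is the solution in Lemma B.1. The hypotheses of Lemma A.1 hold strictly there, so (2) is valid in a neighbourhood.

In that neighbourhood, rotate so that $W_1$ is real and positive, and write
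$$
W_{j+1}=\omega e^{\zeta_j}W_j,\qquad \zeta_j=\rho_j+\mathrm i\tau_j, \tag{7}
$$
with $\zeta_j$ small. Going once around the polygon gives $\sum_j\tau_j=0$. The $a_j$, the $u_j$ and $\tau_1,\dots,\tau_{k-1}$ form $3k-1$ coordinates modulo rotation. Let $O_3$ denote terms of order at least three in the displacement from the candidate.

The two squared overlaps on an edge are $z_j^+=e^{2\rho_j}\cos^2(\alpha+\tau_j)$ and $z_{j+1}^-=e^{-2\rho_j}\cos^2(\alpha+\tau_j)$. Their mean is
$$
\cosh(2\rho_j)\cos^2(\alpha+\tau_j)=\gamma^2-\tau_j\sin2\alpha+2\gamma^2\rho_j^2+(1-2\gamma^2)\tau_j^2+O_3.
$$
By Lemma B.1,
$$
h(p+\xi)=h(p)+\mu\xi_3+q(\xi)+O(|\xi|^3),
$$
where $\mu=h_z(p)>0$ and $q$ is a positive definite quadratic form. Insert this in (2). The terms linear in $\tau_j$ sum to zero, leaving
$$
H=k\,h(p)+Q+\mu\sum_j\big[2\gamma^2\rho_j^2+(1-2\gamma^2)\tau_j^2\big]+O_3. \tag{8}
$$
Here $Q=\frac12\sum_{j,\pm}q(\xi_j^\pm)$, and $\xi_j^\pm$ is the linear part of $(a_j,u_j,z_j^\pm)-p$.

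There is no linear term in (8), so the candidate is critical. The sum over $j$ in (8) is non-negative because $\gamma^2\le1/2$.

The form $Q$ is positive definite. If it vanishes on a displacement, then $a_j$, $u_j$ and $z_j^+$ are all unchanged to first order. This forces $\rho_j=0$, and then $\tau_j\sin2\alpha=0$, so $\tau_j=0$.

The Morse lemma (Milnor, 1963, Lemma 2.2) says that near a critical point with positive definite Hessian, a smooth function of $d$ variables is a constant plus $d$ squares in suitable smooth coordinates. Apply it with $d=3k-1$, and take the rotation angle as the last coordinate. ∎

**Remark B.1.** For $k=6$, the equation $F=0$ becomes $u(1-u)^3=(1-2u)^2(1+u^2)$. Its root $u\approx0.35448$ gives $l\approx1.3205$, $\beta\approx-0.6181$ and $L\approx0.0482$, in agreement with Chen et al. The proofs do not use these decimals.

### B.2 $k$-gons with $k<c$

**Lemma B.2.** *For any $k$, take a parameter with $k$ columns and all biases negative. Near any of its $\sigma$-extensions,*
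$$
H^{(c)}=H^{(k)}+(c-k-\sigma)+\sum_{i:\,b_i>0}H_i, \tag{9}
$$
*where $H^{(k)}$ is evaluated on the first $k$ columns and biases.*

*Proof.* If $\beta<0$, then $\psi$ vanishes near $(0,\beta)$. By Lemma 3.1, the appended columns therefore have no effect on $H_1,\dots,H_k$, and each appended neuron with negative bias has $H_i=1$. ∎

Taking $\sigma=0$ in (9) and applying part (a) proves Theorem 3.1(b).

## C Positive biases

**Lemma C.1.** *Near a parameter with $W_i=0$ and $b_i=1/(2c)$,*
$$
H_i=1-3b_i+3cb_i^2-2|W_i|^2+\sum_j(W_i\cdot W_j)^2+3b_i\,W_i\cdot\sum_jW_j. \tag{10}
$$
*At that parameter, $\nabla_{W_i}H_i=\frac3{2c}\sum_jW_j$, and all other first derivatives of $H_i$ vanish.*

*Proof.* For $\beta>0$ and small $g$ we have $\psi(g,\beta)=g^2+3g\beta+3\beta^2$. Substitute this in Lemma 3.1 and differentiate. ∎

*Proof of Theorem 3.1(c).* The columns of a regular parameter sum to zero. By (9) and Lemma C.1, every extension of a critical regular parameter with negative bias is therefore critical. This argument holds for any $k\ge5$.

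Now take $k=5$, $c=6$ and $\sigma=1$, so that $H^{(6)}=H^{(5)}+H_6$ locally. Keep the notation and the choice of rotation in (7) and (8), and put
$$
S=W_1+\dots+W_5,\qquad Y=W_6,\qquad \eta=b_6-\tfrac1{12}.
$$
In quadratic forms, $S$ and $\zeta_j$ stand for their linear parts. At the regular pentagon, $\sum_{j\le5}(Y\cdot W_j)^2=\frac52a|Y|^2$. The quadratic part of (10) is thus
$$
\big(\tfrac52a-\tfrac74\big)|Y|^2+\tfrac14\,Y\cdot S+18\eta^2. \tag{11}
$$
We will absorb the cross term using (8).

Summing (7) gives $(1-\omega)S=\omega\sum_j(e^{\zeta_j}-1)W_j$. Taking linear parts and applying Cauchy–Schwarz, we get $2(1-\gamma)|S|^2\le5a\sum_j|\zeta_j|^2$. Here $\gamma=(\sqrt5-1)/4$ lies in $(\frac3{10},\frac13)$, so $1-2\gamma^2>2\gamma^2$. Hence the quadratic part of (8) is at least
$$
Q+\kappa|S|^2,\qquad \kappa=\frac{4\gamma^2(1-\gamma)\mu}{5a}. \tag{12}
$$

The ratio $(2+u)/(1+P)$ equals $2(1-u)a$ by (3), and also equals $u\gamma/\big(2s^2(1-s)\big)$ because $F=0$. In the formula (4) for $\mu=E_z$, replace its square by the product of these two expressions. This gives
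$$
\kappa=\tfrac15\,u(1-u)^2(2\gamma+u).
$$

At the trial value $u=\frac16$ we have $\frac17<s<\frac15$, so $F<\frac{49}6+1-\frac{56}5<0$. The zero of $F$ therefore satisfies $\frac16<u<\gamma<\frac13$. Since $u(1-u)^2$ increases on this interval,
$$
\kappa>\tfrac15\cdot\tfrac{25}{216}\cdot\tfrac34>\tfrac1{64}.
$$
Also $P<su<u/2$ by (6), so (3) gives $a>1/(1-u)>\frac65$.

Adding (11) and (12), the quadratic part of $H^{(6)}$ is at least
$$
Q+\big|Y+\tfrac18S\big|^2+\tfrac14|Y|^2+18\eta^2.
$$
This is positive definite in the $14+3$ coordinates modulo rotation. The Morse lemma gives a minimum of rank $17$. ∎

## D $4$-gons

*Proof of Theorem 3.1(d).* At a $4^{\sigma+,\phi-}$-gon, distinct columns have non-positive inner product. We sort the output neurons by the sign of their bias.

1. If $b_i=0$, then $|W_i|=1$, and every residual $\delta_{ij}t-(t\,W_i\cdot W_j+b_i)_+$ in (1) vanishes on $[0,1]$. These residuals are locally Lipschitz in the parameter, uniformly in $t$. So $H_i$ is bounded by a constant times the squared displacement, and has derivative zero.
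2. If $b_i<0$, then $W_i\cdot W_j+b_i<0$ for every $j$, including $j=i$. So $H_i=1$ in a neighbourhood.
3. If $b_i>0$, then Lemma C.1 applies.

Thus $H$ is differentiable at the point. Its gradient is $\frac3{2c}\sum_jW_j$ in each of the $\sigma$ columns with positive bias, and zero in every other coordinate. ∎

**Remark D.1.** For $c=5$, the parameter
$$
W=(1,\ \mathrm i,\ -1,\ -\mathrm i/2,\ 0),\qquad b=(0,\ 0,\ 0,\ -1,\ \tfrac1{10})
$$
is a $4^{1+,1-}$-gon as defined by Chen et al. It is not critical, since $\nabla_{W_5}H=3\mathrm i/20$. On the other hand, taking all four lengths equal to $1$ and the $\phi$ special biases below $-1$ gives a critical point of every type $(\sigma,\phi)$.
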